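# Guaranteed sensor coverage from $O(k/\eta)$ cell centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the discretization step of planar sensor coverage, in which the domain is cut into cells and each cell is replaced by its center of mass. Deshpande bounded the additive error of this step for a uniform grid. We ask how many cells are needed when they may adapt to the density and the error must be relative. We show that, for every density, $O(k/\eta)$ cells preserve the cost of every configuration of $k$ sensors within a factor $1+\eta$. This order is necessary even for the uniform density. The same construction gives coresets of $O(k/\eta)$ points for planar $k$-means, $k$-median and all higher powers of the distance. These sizes are optimal up to a constant factor for $k\ge2$. The best earlier bound known to us for $k$-means and $k$-median is $\tilde O(k/\eta^2)$.

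## 1 Introduction

*Sensor coverage* asks where to place $k$ sensors so that a weighted region is sensed well. In the formulation of Cortés et al. [2], the cost is the weighted integral of the squared distance to the nearest sensor. To apply a clustering algorithm to this problem, one first replaces the region by finitely many weighted points.

Deshpande [1] does so with a square grid of side $\varepsilon$. Each cell becomes a point at its center of mass, and *weighted-$D^2$ sampling* chooses the sensors among these points. After adding the cells' moments of inertia, the discrete cost exceeds the true cost by at most $2\sqrt2D\varepsilon$, where $D$ is the largest distance between Voronoi neighbors. This error is additive and of order $n^{-1/2}$ for $n$ cells. For a concentrated density it can be far larger than the optimal cost.

This raises a question about the discretization itself. *How many cells are needed for their centers of mass to reproduce the cost of every configuration of $k$ sensors within a factor $1+\eta$?*

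We show that the answer is $\Theta(k/\eta)$. The upper bound assumes no smoothness, boundedness or positivity of the density, and it also holds for finite data sets. The lower bound already holds for the uniform density. Moreover, in the worst case no weighted point set does better than centers of mass, even if negative weights are allowed.

The proof rests on two facts about the plane. First, the error in a square cell is at most a constant times its mass times a weighted length of the Voronoi edges inside it, whatever the size of the square. Second, this weighted length, divided by the squared distance to the nearest sensor, is a sum of angles and so has total $O(k)$.

**Organization:** Section 2 reviews related work. Section 3 defines the problem, constructs the cells and states the results. Section 4 relates the discretization error to the Voronoi edges. Section 5 proves the guarantee for the adaptive cells, and Section 6 proves the lower bounds. Section 7 concludes. The Appendix treats other powers of the distance.

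## 2 Related work

Arthur and Vassilvitskii [3] proved the guarantee $8(\ln k+2)$ for $D^2$ sampling, and [1] extends it to weighted points. The constant was improved in [4], and the exact ratio was recently determined in [5]. Sampling $2k$ centers gives a constant factor in expectation [6].

A weighted point set that preserves the cost of all configurations is called a *coreset*. For planar $k$-means on $N$ points, Har-Peled and Mazumdar [7] obtained size $O(k\eta^{-2}\log N)$ from exponential grids around an approximate solution. Har-Peled and Kushal [8] obtained $O(k^3\eta^{-3})$ by matching means and variances of batches of points. Coresets with an additive constant, including ones made of centroids, appear in [9].

The smallest planar bound known to us for general $k$ is $\tilde O(k\eta^{-2})$, for both $k$-means and $k$-median, due to Cohen-Addad, Saulpic and Schwiegelshohn [10]. Here $\tilde O$ hides logarithms. Better exponents are known for a single median [11, 12]. On the line, Huang et al. [13] showed that $k$-median needs size $\tilde\Theta(k/\eta)$ for $k\ge2$. Our worst-case instances use the same device of geometrically spaced points of equal cost.

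Several ingredients of our construction are borrowed. Rings around an approximate solution come from [7], and moment matching from [8]. Adapting squares to a measure goes back to Birman and Solomyak [14], and Solomyak [15] used Besicovitch coverings for this purpose at the critical Sobolev exponent. The farthest-point order is due to Gonzalez [16], and we use it much as net hierarchies are used in [17]. Our contribution is to combine these with the angle bound of Lemma 4, which gives linear dependence on both $k$ and $1/\eta$ with no logarithms.

## 3 Coverage problem and adaptive cells

### 3.1 Coverage problem formulation

Let $\mu$ be a finite measure on $\mathbb R^2$ with bounded support. In [1], $\mu$ has a density $\phi$ on a convex region $Q$. A *configuration* is a nonempty finite set $P\subset\mathbb R^2$, and its coverage cost is
$$H(P)=\int d_P(x)^2\,d\mu(x),\qquad d_P(x)=\min_{p\in P}|x-p|.$$
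Let $P^*$ minimize $H$ among configurations of at most $k$ sensors.

We write $B(a,r)$ for an open disk and $\bar B(a,r)$ for its closure. All squares are axis-parallel. The notation $X\lesssim Y$ means that $X\le cY$ for an absolute constant $c$.

### 3.2 Discretization by centers of mass

*Cells* are disjoint Borel sets $C_1,\dots,C_n$ that together carry $\mu$. Cells of zero mass are discarded. Let $w_i$ be the mass of $C_i$ and $x_i$ its center of mass. As in [1], put
$$\Phi(P)=\sum_i w_i\,d_P(x_i)^2,\qquad J=\sum_i\int_{C_i}|x-x_i|^2d\mu .$$
By the parallel axis theorem,
$$\Phi(P)+J=\sum_i\min_{p\in P}\int_{C_i}|x-p|^2d\mu .$$
This is the cost when each cell must be served by a single sensor. Hence the *discretization error*
$$E(P)=\Phi(P)+J-H(P)$$
is nonnegative.

No fixed grid makes $E$ small relative to $H$ for all densities. If $\mu$ is uniform on one grid square, then $\Phi+J\ge J$, whereas $H(P^*)\lesssim J/k$.

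### 3.3 Adaptive cells

Fix $0<\eta\le1$ and a set $A$ of at most $k$ *anchors*.

**(1) Territories.** Choose $a_1\in A$ and put $\rho_1=\infty$. For $j\ge2$, let $a_j$ be an anchor farthest from $\{a_1,\dots,a_{j-1}\}$, and let $\rho_j$ be that distance. The *territory* $X_j$ consists of the points $x$ for which $j$ is the first index with $|x-a_j|\le2d_A(x)$. Put
$$M_j=\mu(X_j),\quad I_j=\int_{X_j}|x-a_j|^2d\mu,\quad I=\sum_jI_j,\quad \tau_j=\eta\min(I_j,\,I/k).$$
If $I_j=0$, the mass of $X_j$ sits at $a_j$ and we make this point a cell. Such territories cause no error and are omitted below.

**(2) Rings.** Put $r_{j,m}=2^m(I_j/M_j)^{1/2}$ for $m\ge0$. Split $X_j$ into the *rings*
$$R_{j,0}=X_j\cap\bar B(a_j,r_{j,0}),\qquad R_{j,m}=X_j\cap\{r_{j,m-1}<|x-a_j|\le r_{j,m}\}\quad(m\ge1).$$
Discard rings of zero mass. All sums over $m$ below run over the remaining rings. The *load* of $R_{j,m}$ is $\mu(R_{j,m})r_{j,m}^2$. A ring is *light* if its load is at most $\tau_j$, and *heavy* otherwise.

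**(3) Merging light rings.** In each territory, add light rings to a cell one at a time. Start a new cell as soon as the total load exceeds $\tau_j$.

**(4) Cutting heavy rings.** For a heavy ring of radius $r=r_{j,m}$, put $t=\tau_j/r^2$. Make each of its atoms of mass at least $t$ a cell, and let $\sigma$ be the restriction of $\mu$ to the rest of the ring.

- If $\sigma$ has total mass at most $t$, the rest is one cell. Its associated square is the open square of half-side $2r$ centered at $a_j$.
- Otherwise, let $S(x)$ be the largest open square centered at $x$ with $\sigma(S(x))\le t$. Among the points of $\operatorname{supp}\sigma$ not yet covered, repeatedly choose one whose square is largest. The part of the rest of the ring newly covered by that square is a cell.

The cells need not be connected. The following theorem is our main result.

**Theorem 1.** *The procedure creates at most $100k/\eta$ cells, and every configuration $P$ of at most $k$ sensors satisfies*
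$$E(P)\lesssim\eta\,\big(H(P)+H(A)\big).\tag{1}$$
*In particular, there is an absolute constant $c$ such that every $\mu$ admits at most $ck/\eta$ cells with*
$$H(P)\le\Phi(P)+J\le(1+\eta)H(P)\qquad\text{whenever }|P|\le k.\tag{2}$$

Any anchors with $H(A)\lesssim H(P^*)$ will do. For finite data sets, $2k$ steps of $D^2$ sampling supply such anchors with constant probability [6], and one runs the procedure with $2k$ in place of $k$.

Keeping four points from each cell removes the constant $J$ and handles other sensing functions. Put $H_\alpha(P)=\int d_P^\alpha\,d\mu$.

**Theorem 2.** *For every $\alpha\ge1$ there is a constant $c_\alpha$ with the following property. For all $\mu$, $k$ and $0<\eta\le1$, there is a nonnegative measure $\nu$ on at most $c_\alpha k/\eta$ points of $\operatorname{supp}\mu$ such that*
$$\Big|\int d_P^\alpha\,d\nu-H_\alpha(P)\Big|\le\eta H_\alpha(P)\qquad\text{whenever }|P|\le k.\tag{3}$$

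Both theorems are sharp up to the constants.

**Theorem 3.**

*(a) Let $k\ge4$, and let $\mu$ have a probability density $\phi\le b$ on the unit square. Then (2) requires at least $k/(3\pi b\eta)$ cells.*

*(b) Let $k\ge2$ and $\eta\le1/16$. There is a finitely supported $\mu$ with the following property. If $G(P)=v_0+\sum_{i=1}^nv_id_P(y_i)^2$, with $v_i\in\mathbb R$ and $y_i\in\mathbb R^2$, satisfies $|G(P)-H(P)|\le\eta H(P)$ whenever $|P|\le k$, then $n\ge k/(192\eta)$.*

*(c) For the same $k$ and $\eta$ and every $\alpha\ge1$, there is a finitely supported $\mu$ for which the measure $\nu$ of Theorem 2 needs at least $k/(192\eta)$ points.*

We prove Theorem 1 in three parts. We first bound the error in a square by the Voronoi edges crossing it. We then sum over the cells of one territory. Finally, we sum over the territories.

## 4 Discretization error and its relation to the Voronoi edges

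Fix a configuration $P$. Put $\ell_p(x)=2p\cdot x-|p|^2$ and
$$f_P(x)=|x|^2-d_P(x)^2=\max_{p\in P}\ell_p(x).$$
Expanding the definitions shows that $E$ is a sum of Jensen gaps of this convex function:
$$E(P)=\sum_i\Big(\int_{C_i}f_P\,d\mu-w_if_P(x_i)\Big).\tag{4}$$

The gradient of $f_P$ is $2p$ on the Voronoi region of $p$, taken in the whole plane. Its Laplacian is therefore a measure $\Lambda$ on the Voronoi edges. On the edge between $p$ and $q$, it has density $2|p-q|$ with respect to length. The Hessian of $f_P$ is $(e\otimes e)\Lambda$, where $e$ is the unit normal to the edge.

**Lemma 4.** *For every configuration $P$:*

*(a) $\displaystyle\int d_P^{-2}\,d\Lambda\le4\pi|P|$.*

*(b) $\Lambda(B(a,r))\le4\pi r\,(2r+d_P(a))$ for every disk.*

*Proof.* (a) The edge between $p$ and $q$ lies on a line at distance $|p-q|/2$ from $p$. A length element $ds$ at its point $y$ subtends at $p$ the angle
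$$d\theta=\frac{|p-q|}{2|y-p|^2}\,ds .$$
Since $d_P(y)=|y-p|$, we have $d_P^{-2}d\Lambda=4\,d\theta$. The edges of one Voronoi region subtend a total angle of at most $2\pi$ at its sensor, and each edge belongs to two regions. This gives (a).

(b) Let $p(x)$ be a sensor nearest to $x$. By the divergence theorem, $\Lambda(B(a,r))$ is the flux of $2(p(x)-a)$ through the boundary circle. On that circle, $|p(x)-a|\le d_P(x)+r\le d_P(a)+2r$. ∎

For a continuous function $u$ whose second derivatives are measures, put $|D^2u|=|u_{11}|+|u_{12}|+|u_{22}|$. Note that $|D^2f_P|\le\frac32\Lambda$. Part (a) of the next lemma is a standard endpoint Sobolev inequality.

**Lemma 5.**

*(a) For every open square $S$ there is an affine function $\ell$ with $\sup_{\bar S}|u-\ell|\le|D^2u|(S)$.*

*(b) If $q$ is a sensor nearest to $a$, then $0\le f_P-\ell_q\le6\Lambda(B(a,2r))$ on $\bar B(a,r)$.*

*Proof.* (a) Suppose first that $u$ is smooth, and let $S$ have side $s$. Choose a horizontal section $y=y_0$ of $S$ on which $\int|u_{11}|\,dx\le s^{-1}\int_S|u_{11}|$. Choose a vertical section $x=x_0$ with the corresponding property for $u_{22}$. Let $\ell$ be tangent to $u$ at $(x_0,y_0)$.

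Then $|u-\ell|$ is at most $\int_S|u_{11}|$ on the first section and at most $\int_S|u_{22}|$ on the second. Also,
$$|u(x,y)-u(x,y_0)-u(x_0,y)+u(x_0,y_0)|\le\int_S|u_{12}| .$$
Adding the three bounds proves the claim. For general $u$, apply this to mollifications on slightly smaller concentric squares. The resulting affine functions are bounded, so a subsequence converges.

(b) Apply (a) to the square of half-side $r$ centered at $a$, which lies in $B(a,2r)$. We have $\ell_q\le f_P$, with equality at $a$. Hence, for $x\in\bar B(a,r)$,
$$f_P(x)-\ell_q(x)\le f_P(x)+f_P(2a-x)-2f_P(a)\le4\cdot\tfrac32\,\Lambda(B(a,2r)).$$
The last step uses that second differences vanish on affine functions. ∎

These lemmas already give a second-order bound for the grid of [1].

**Corollary 6.** *Let $Q$ have diameter $L$, and let the cells come from a grid of side $\varepsilon\le L$. For every configuration $P\subset Q$, of any size,*
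$$E(P)\lesssim L^2\max_iw_i\le L^2\|\phi\|_\infty\,\varepsilon^2 .$$

*Proof.* By Lemma 5(a), the term of (4) belonging to a grid square $S$ is at most $3w_i\Lambda(S)$. The open squares are disjoint and lie in $B(p,3L)$ for any $p\in P$. Apply Lemma 4(b). ∎

## 5 Guarantees on the discretization with adaptive cells

**Lemma 7.** *The procedure has the following properties.*

*(a) $I\le4H(A)$, and every ring satisfies $r_{j,m}\le4\rho_j$.*

*(b) The squares used in a heavy ring $R_{j,m}$ lie in $B(a_j,4r_{j,m})$, and no point lies in more than nine of them.*

*(c) There are at most $100k/\eta$ cells.*

*Proof.* (a) The first claim follows from the definition of $X_j$. For the second, let $x\in X_j$ with $j\ge2$. The anchor nearest to $x$ is within $\rho_j$ of some $a_i$ with $i<j$. Therefore
$$2d_A(x)<|x-a_i|\le d_A(x)+\rho_j ,$$
and so $|x-a_j|\le2d_A(x)<2\rho_j$. It follows that $r_{j,0}\le2\rho_j$, and that $r_{j,m-1}<2\rho_j$ for every nonempty ring with $m\ge1$.

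(b) We use the notation of Step (4). Only the case $\sigma(\mathbb R^2)>t$ needs proof. Let $s(x)$ be the half-side of $S(x)$. It is positive because all atoms of $\sigma$ have mass less than $t$. It is 1-Lipschitz in the maximum norm, so each choice in Step (4) maximizes a continuous function on a compact set. On $\operatorname{supp}\sigma$ we have $s(x)\le2r$, so the squares lie in $B(a_j,4r)$. By maximality, each *closed* square has $\sigma$-mass at least $t$.

The squares are chosen in order of nonincreasing size, and each new center is uncovered. Thus any two chosen centers satisfy
$$\|x-x'\|_\infty\ge\max(s(x),s(x')).$$
Suppose that $y$ lies in both closed squares. If $x-y$ and $x'-y$ had the same sign pattern in $\{-,0,+\}^2$, this inequality would fail. So $y$ lies in at most nine closed squares. In particular, the selection stops after at most $9\sigma(\mathbb R^2)/t$ steps, with $\operatorname{supp}\sigma$ covered.

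(c) Counting the atoms as well, a heavy ring of load $W$ produces at most $9W/\tau_j$ cells in either case of Step (4). All but one of the merged cells of $X_j$ have load greater than $\tau_j$. The total load in $X_j$ is at most $M_jr_{j,0}^2+4I_j=5I_j$. Hence $X_j$ contains at most $1+45I_j/\tau_j$ cells. Finally,
$$\sum_j\frac{I_j}{\tau_j}\le\frac1\eta\sum_j\Big(1+\frac{kI_j}{I}\Big)\le\frac{2k}\eta .\qquad∎$$

Call a nonnegative measure $\nu_i$ on a cell $C_i\subset X_j$ *matched* if it gives the four functions $1$, the two coordinates, and $|x-a_j|^2$ the same integrals as $\mu|_{C_i}$ does.

**Lemma 8.** *Fix a territory $X_j$, a function $u$ as in Lemma 5, and an affine function $\ell$. Suppose that either*

*(i) every $\nu_i$ is matched, or*

*(ii) every $\nu_i$ is the point mass $w_i$ at $x_i$, the function $u$ is convex, and $\ell\le u$.*

*Then*
$$\sum_{C_i\subset X_j}\Big|\int_{C_i}u\,d\mu-\int u\,d\nu_i\Big|\lesssim\tau_j\sum_m\frac{N(r_{j,m})}{r_{j,m}^2},$$
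*where $N(r)=|D^2u|(B(a_j,4r))+\sup_{\bar B(a_j,r)}|u-\ell|$.*

*Proof.* In both cases $\mu|_{C_i}$ and $\nu_i$ agree on affine functions. Cells consisting of one point contribute nothing.

Consider any other cell of a heavy ring of radius $r$, and let $S$ be its square. Both measures are carried by $S$ and have mass at most $\tau_j/r^2$. By Lemma 5(a), the cell contributes at most $2\tau_jr^{-2}|D^2u|(S)$. By Lemma 7(b), the whole ring contributes at most $18\tau_jr^{-2}N(r)$.

Now consider a merged cell $C_i$. Its load is at most $2\tau_j$, and each of its rings has $\mu(R_{j,m})\le\tau_j/r_{j,m}^2$. Thus $\int_{C_i}|u-\ell|\,d\mu$ is at most the sum of $\tau_jr_{j,m}^{-2}N(r_{j,m})$ over its rings. This settles case (ii), since
$$0\le\int_{C_i}u\,d\mu-w_iu(x_i)\le\int_{C_i}(u-\ell)\,d\mu .$$

In case (i) we need the same bound for $\int|u-\ell|\,d\nu_i$. For a ring of $C_i$ with $m\ge1$, matching gives
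$$\nu_i(R_{j,m})r_{j,m}^2\le4\int|x-a_j|^2d\nu_i=4\int_{C_i}|x-a_j|^2d\mu\le8\tau_j .$$
For $m=0$ it gives $\nu_i(R_{j,0})r_{j,0}^2\le w_ir_{j,0}^2\le2\tau_j$. The required bound follows. ∎

The next lemma is the reason for the farthest-point order. It prevents one Voronoi edge from being charged by many territories at the same scale. Put $\delta_j=d_P(a_j)$.

**Lemma 9.** *Let $\lambda\ge1$, $\beta\in\{1,2\}$ and $y\notin P$. Then*
$$\sum r_{j,m}^{-\beta}\lesssim\lambda^{2+\beta}\,d_P(y)^{-\beta},$$
*where the sum is over all rings with $\delta_j\le\lambda r_{j,m}$ and $|y-a_j|\le\lambda r_{j,m}$.*

*Proof.* Each such ring has $d_P(y)\le2\lambda r_{j,m}$. For any $t>0$, the rings with radius in $[t,2t)$ belong to different territories, and these have $\rho_j\ge t/4$ by Lemma 7(a). The farthest-point order gives $|a_i-a_j|\ge\min(\rho_i,\rho_j)$. So their anchors are at least $t/4$ apart and lie in $B(y,2\lambda t)$, and there are $O(\lambda^2)$ of them. Sum over $t=2^ld_P(y)/(2\lambda)$ for $l\ge0$. ∎

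*Proof of Theorem 1.* Lemma 7(c) gives the number of cells. Apply Lemma 8(ii) with $u=f_P$ and $\ell=\ell_q$, where $q$ is a sensor nearest to $a_j$. By (4) and Lemma 5(b),
$$E(P)\lesssim\Sigma:=\sum_j\tau_j\sum_mr_{j,m}^{-2}\,\Lambda(B(a_j,4r_{j,m})).\tag{5}$$
We split the rings into two groups.

*Case 1: $r_{j,m}\le\delta_j$.* Lemma 4(b) gives $\Lambda(B(a_j,4r_{j,m}))\lesssim\delta_j^2$. Since $\tau_j\le\eta I_j$, these rings of $X_j$ contribute at most a constant times
$$\tau_j\delta_j^2/r_{j,0}^2\le\eta M_j\delta_j^2 .$$
For every $x$ we have $\delta_j\le d_P(x)+|x-a_j|$. Squaring and integrating over $X_j$ gives
$$\sum_jM_j\delta_j^2\le2H(P)+2I.\tag{6}$$

*Case 2: $r_{j,m}>\delta_j$.* Use $\tau_j\le\eta I/k$ and exchange the sum with the integral against $\Lambda$. By Lemma 9 with $\lambda=4$ and $\beta=2$, these rings contribute at most a constant times
$$\frac{\eta I}k\int d_P^{-2}\,d\Lambda\le4\pi\eta I ,$$
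where the last step is Lemma 4(a).

Since $I\le4H(A)$, the two cases give
$$\Sigma\lesssim\eta\,(H(P)+H(A)),\tag{7}$$
which proves (1). For (2), take $A=P^*$ and divide $\eta$ by a sufficiently large absolute constant. ∎

*Proof of Theorem 2 for $\alpha=2$.* We use Richter's theorem [18]: given $s$ integrable functions on a measure space, some nonnegative measure on at most $s$ points of the space gives them the same integrals. For finite data this is Carathéodory's theorem.

Choose in this way a matched $\nu_i$ on at most four points of $C_i\cap\operatorname{supp}\mu$, and put $\nu=\sum_i\nu_i$. The measures $\mu$ and $\nu$ give $|x|^2$ the same integral. So the left side of (3) equals $|\int f_P\,d\mu-\int f_P\,d\nu|$. By Lemma 8(i) and Lemma 5(b), this is $\lesssim\Sigma$. Apply (7) with $A=P^*$ and rescale $\eta$. ∎

Other exponents are treated in the Appendix. We can now remove the additive terms from the sampling guarantee of [1].

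**Corollary 10.** *Let the cells satisfy (2), and let an algorithm return at most $k$ sensors $P$ with $\mathrm E[\Phi(P)]\le\gamma\min_{|P'|\le k}\Phi(P')$, where $\gamma\ge1$. Then*
$$\mathrm E[H(P)]\le(1+\eta)\gamma H(P^*).$$
*In particular, this holds for weighted-$D^2$ sampling with $\gamma=8(\ln k+2)$, by [1, Theorem 3].*

*Proof.* We have $\mathrm E[H(P)]\le\mathrm E[\Phi(P)]+J\le\gamma(\Phi(P^*)+J)\le(1+\eta)\gamma H(P^*)$. ∎

## 6 Lower bounds

*Proof of Theorem 3(a).* Put $m=\lfloor\sqrt k\rfloor-1$, so that $m\ge\sqrt k/3$. Translate the lattice $m^{-1}\mathbb Z^2$ uniformly at random. Let $P$ consist of the lattice points whose Voronoi regions meet the unit square. Almost surely $|P|=(m+1)^2\le k$.

Every point $x$ of the square has $\mathrm E[d_P(x)^2]=1/(6m^2)$. The centers of mass lie in the square, so
$$\mathrm E[\Phi(P)]=\mathrm E[H(P)]=\frac1{6m^2}.$$
Taking expectations in (2) gives $J\le\eta/(6m^2)$.

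On the other hand, the mass within distance $\sqrt s$ of the $n$ centers of mass is at most $\pi bns$. Hence
$$J\ge\int_0^\infty(1-\pi bns)_+\,ds=\frac1{2\pi bn}.$$
Together these give $n\ge3m^2/(\pi b\eta)\ge k/(3\pi b\eta)$. ∎

For the remaining parts put $K=\lfloor k/2\rfloor$ and $L=\lfloor1/(16\eta)\rfloor$. Then $KL/2\ge k/(192\eta)$. We identify the horizontal axis with $\mathbb R$.

*Proof of Theorem 3(b).* Let $T=4^{L+2}$, $a_j=jT$ and $A=\{a_1,\dots,a_K\}$. Give mass $16^{-l}$ to the point $a_j+4^l$ for $1\le j\le K$ and $1\le l\le L$. Then $H(A)=KL$.

Add a sensor to $A$ at $a_j+t$, where $0<t<T$. This affects only points $y$ whose abscissa lies between $a_j$ and $a_{j+1}$, where we take $a_{K+1}=\infty$. For such a point, the squared distance to the nearest sensor is a continuous, piecewise quadratic function of $t$. It has at most one breakpoint in $(0,T)$. Indeed, if the abscissa is $a_j+\xi$, the breakpoint is $2\xi$ when $y$ is nearest to $a_j$, and $2\xi-T$ otherwise.

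Call $(j,l)$ *free* if no $y_i$ produces a breakpoint in $(4^l,4^{l+1})$ for the sensor added at $a_j$. Each $y_i$ spoils at most one pair. So the set $F$ of indices $j$ that have a free pair satisfies $|F|\ge K-n/L$. Choose a free pair $(j,l_j)$ for each $j\in F$, and put
$$P_s=A\cup\{a_j+s\,4^{l_j}:j\in F\},\qquad s=1,2,3,4 .$$
These configurations have at most $k$ sensors.

The added sensors affect disjoint vertical strips. Hence $G(P_s)$ is a quadratic polynomial in $s$, and
$$G(P_1)-3G(P_2)+3G(P_3)-G(P_4)=0 .$$
In the same combination for $H$, only the atoms $a_j+4^{l_j}$ with $j\in F$ contribute, since the others have no breakpoint in the relevant interval. Each of these atoms has costs $0,1,1,1$. So the combination for $H$ equals $-|F|$.

Since $H(P_s)\le KL$, the assumption on $G$ gives $|F|\le8\eta KL\le K/2$. Therefore $n\ge KL/2$. ∎

*Proof of Theorem 3(c).* Put $\theta=2\alpha/\eta$ and $a_j=j\theta^{L+1}$, and let $A=\{a_1,\dots,a_K\}$. Give mass $\theta^{-\alpha l}$ to $a_j+\theta^l$ for $1\le j\le K$ and $1\le l\le L$. Then $H_\alpha(A)=KL$.

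Suppose that $\nu$ satisfies (3) and has fewer than $KL/2$ points. Then more than $K/2$ indices $j$ have an atom that $\nu$ omits. For each such $j$, add a sensor to $A$ at one omitted atom. This lowers $H_\alpha$ by more than $K/2$.

Every atom of $\nu$ keeps at least a fraction $1-1/\theta$ of its distance to the nearest sensor. So the cost under $\nu$ falls by at most $(\alpha/\theta)\cdot2KL=\eta KL$. Applying (3) to both configurations gives $K/2<3\eta KL\le3K/16$, a contradiction. ∎

## 7 Conclusions and Future work

We determined, up to a constant factor, how many cells the center-of-mass discretization needs for planar coverage. Every density can be handled with $O(k/\eta)$ cells, and the uniform density needs that many. The same order is the optimal coreset size for planar $k$-means and $k$-median.

Our proof uses the plane in two places: the angle bound of Lemma 4(a) and the scale-free inequality of Lemma 5(a). We do not know the optimal number of cells in higher dimensions. We also leave open whether (2) can be achieved with $O(k/\eta)$ convex cells.

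## Appendix: Proof of Theorem 2 for general exponents

Implicit constants may now depend on $\alpha$. Let $A$ minimize $H_\alpha$, and run the procedure with
$$I_j=\int_{X_j}|x-a_j|^\alpha d\mu,\qquad r_{j,m}=2^m(I_j/M_j)^{1/\alpha}.$$
The load of a ring is now $\mu(R_{j,m})r_{j,m}^\alpha$, and the threshold in Step (4) is $t=\tau_j/r^\alpha$. Matched measures preserve $|x-a_j|^\alpha$ in place of $|x-a_j|^2$.

The proofs of Lemmas 7, 8(i) and 9 carry over, with the factor $2^\alpha$ replacing $4$ when loads and moments are compared. They give $O(k/\eta)$ cells and $I\le2^\alpha H_\alpha(A)$, and the denominator in Lemma 8 becomes $r_{j,m}^\alpha$.

Choose four-point matched measures as before, and let $\nu$ be their sum. In territory $j$, apply Lemma 8(i) to
$$u=d_P^\alpha-|x-a_j|^\alpha,\qquad \ell\equiv u(a_j).$$
The subtracted term is matched, so
$$\Big|\int d_P^\alpha\,d\nu-H_\alpha(P)\Big|\lesssim\sum_j\tau_j\sum_mr_{j,m}^{-\alpha}N_j(r_{j,m}),\tag{8}$$
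where $N_j$ is the function $N$ of that lemma.

**Lemma 11.** *Write $a=a_j$ and $\delta=\delta_j$.*

*(a) If $r\le\delta/8$, then $N_j(r)\lesssim\delta^\alpha$.*

*(b) If $r>\delta/8$, then*
$$r^{-\alpha}N_j(r)\lesssim(\delta/r)^{1/2}+r^{-1}\int_{B(a,104r)}d_P^{-1}\,d\Lambda .$$

*Proof.* Inside the Voronoi regions, the Hessian of $d_P^\alpha$ is $O(d_P^{\alpha-2})$, which is locally integrable. Its singular part is $-\frac\alpha2d_P^{\alpha-2}(e\otimes e)\Lambda$. There is no atom at a sensor, because the gradient is locally bounded.

(a) On $B(a,4r)$ we have $\delta/2\le d_P\le3\delta/2$, and $\Lambda(B(a,4r))\lesssim\delta^2$ by Lemma 4(b). The function $|x-a|^\alpha$ contributes $O(r^\alpha)$. So both terms of $N_j(r)$ are $O(\delta^\alpha)$.

(b) Let $q$ be a sensor nearest to $a$, and put $d_q(x)=|x-q|\ge d_P(x)$. Write $u=g+v$, where
$$g=d_q^\alpha-|x-a|^\alpha,\qquad v=d_P^\alpha-d_q^\alpha .$$

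*The function $g$.* We have $|D^2g|(B(a,2\delta))\lesssim\delta^\alpha$. Outside that disk, the mean value theorem gives
$$|D^2g|\lesssim\delta|x-a|^{\alpha-3}\le\delta^{1/2}|x-a|^{\alpha-5/2}.$$
Also $|g|+|u(a)|\lesssim\delta r^{\alpha-1}$ on $\bar B(a,r)$. Since $\delta<8r$, these terms contribute $O(\delta^{1/2}r^{\alpha-1/2})$ to $N_j(r)$.

*The function $v$.* Put
$$Y=r^{\alpha-1}\int_{B(q,96r)}d_P^{-1}\,d\Lambda .$$
We have $B(a,4r)\subset B(q,12r)$ and $B(q,96r)\subset B(a,104r)$. It therefore suffices to show that $\sup|v|$ and $|D^2v|$ on $B(q,12r)$ are $O(Y)$. Since $d_P\le96r$ on $B(q,96r)$,
$$r^{\alpha-2}\Lambda(B(q,96r))+\int_{B(q,96r)}d_P^{\alpha-2}\,d\Lambda\lesssim Y.\tag{9}$$
This bounds the singular part of $D^2v$.

Let $p(x)$ be a sensor nearest to $x$, and put $s(x)=|p(x)-q|$. The convex function $f_P-\ell_q$ is nonnegative and has the subgradient $2(p(x)-q)$ at $x$. Move a distance $t$ from $x$ in that direction and apply Lemma 5(b) at $q$. This gives
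$$s(x)\le3t^{-1}\Lambda(B(q,4t))\qquad\text{whenever }d_q(x)\le t.\tag{10}$$
Since $|v|\le\alpha d_q^{\alpha-1}s$, (9) and (10) give $|v|\lesssim Y$ on $B(q,24r)$.

It remains to bound the absolutely continuous part of $D^2v$. Off the edges and sensors,
$$|D^2v|\lesssim d_q^{\alpha-3}s+\big(d_P^{\alpha-2}-d_q^{\alpha-2}\big)_+ .\tag{11}$$
When $s\le d_q/2$, this is the mean value theorem. When $s>d_q/2$, bound the two Hessians separately and use $d_q^{\alpha-2}\le2d_q^{\alpha-3}s$.

For the first term of (11), take $t=12r\,2^{-l}$ with $l\ge0$. By (10), its integral over $\{t/2<d_q\le t\}$ is $\lesssim r^{\alpha-1}t^{-1}\Lambda(B(q,4t))$. For fixed $y$, the sum of $t^{-1}$ over those $t$ with $d_q(y)<4t$ is $\lesssim1/d_q(y)\le1/d_P(y)$. So the total is $O(Y)$.

The second term of (11) vanishes when $\alpha\ge2$. When $\alpha<2$, the difference inside it is nonnegative, and
$$\Delta v=\alpha^2\big(d_P^{\alpha-2}-d_q^{\alpha-2}\big)\,dx-\tfrac\alpha2d_P^{\alpha-2}\Lambda .$$
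Test this identity with a smooth function $0\le\chi\le1$ that equals $1$ on $B(q,12r)$, is supported in $B(q,24r)$, and has $|\Delta\chi|\lesssim r^{-2}$. The integral of the second term over $B(q,12r)$ is then at most a constant times
$$\sup_{B(q,24r)}|v|+\int_{B(q,24r)}d_P^{\alpha-2}\,d\Lambda\lesssim Y.\qquad∎$$

*Proof of Theorem 2.* Insert Lemma 11 into (8). The rings with $r_{j,m}\le\delta_j/8$ contribute at most a constant times
$$\sum_j\tau_j\delta_j^\alpha/r_{j,0}^\alpha\le\eta\sum_jM_j\delta_j^\alpha\lesssim\eta\,(H_\alpha(P)+I),$$
as in (6).

For the other rings, the terms $(\delta_j/r_{j,m})^{1/2}$ form a geometric series in each territory. They contribute $\lesssim\sum_j\tau_j\le\eta I$. By Lemma 9 with $\lambda=104$ and $\beta=1$, followed by Lemma 4(a), the integral terms contribute at most a constant times
$$\frac{\eta I}k\int d_P^{-2}\,d\Lambda\le4\pi\eta I .$$
Finally, $I\le2^\alpha H_\alpha(A)\le2^\alpha H_\alpha(P)$. Dividing $\eta$ by a constant that depends only on $\alpha$ gives (3). ∎
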